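# A Short Proof that Strict Minimum Message Length Inference is NP-hard

Claude

*Autonomous unpublished manuscript*

Farr and Wallace proved that Strict Minimum Message Length (SMML) inference over a discrete parameter space is NP-hard, even when the prior is uniform and the likelihood takes only two values. Their proof starts from a bounded-degree exact cover problem and uses gadgets to make its instances regular. We prove the theorem by a single reduction from 3-colourability of arbitrary graphs, in which the regularity is automatic. The same construction yields their corollary for a smooth likelihood on the parameter space $[0,1]$, and does so with a uniform prior density.

## 1. INTRODUCTION

The subject of this paper is the cost of computing an optimal two-part code, and in particular how little is needed to show that the task is NP-hard.

A two-part message names a model and then encodes the data with the help of that model. Strict Minimum Message Length (SMML) inference, due to Wallace and Boulton [1] (see also [2]), assigns a model to every possible observation so that such messages are as short as possible on average. Farr and Wallace [3] gave a polynomial time algorithm for essentially one-dimensional problems. They also proved that the general problem is NP-hard, even with a uniform prior and a two-valued likelihood. It is this theorem that we prove again.

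Their argument rests on a link with exact covers, which we retain. Suppose that each model is uniform on a set of $s$ observations, its *support*, and that all $n$ observations are equally probable a priori. Then the expected message length can be brought down to $\log_2 n$ precisely when some of the supports partition the data space. The difficulty is to meet both suppositions at once. The distribution of the data is determined by the models, so under a uniform prior we need a hard family of set systems in which all sets have the same size *and* all points lie in the same number of sets.

The proof in [3] accordingly has three stages. It quotes the NP-completeness of EXACT COVER BY 3-SETS for instances where no point lies in more than three sets. It then raises every degree to exactly three, using a divisibility argument and gadgets of three new points and four new sets. Finally it passes to SMML, using extremal properties of entropy. One can replace the first two stages by a citation of Gonzalez [4] or of Moore and Robson [5], but the regularizing gadgets are then found in those papers instead. Hardness of the related minimum entropy set cover problem [6, 7] does not transfer directly, since there the uniform distribution on points is part of the definition and the sets may have any sizes.

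Our proof has no degree-bounding stage and no regularizing stage. From an arbitrary graph we define models that each pick a random edge and make one report about it. All supports then have one point per edge, and each report can be made by exactly three models, whatever the degrees in the graph. The only result quoted is the NP-completeness of unrestricted 3-colourability, and the only inequality used is that the logarithm is increasing.

Expressing colouring as exact cover, with a set for each vertex and colour, is a standard idea going back to Karp [8]. Bounding an entropy term by term, through the sizes of the available sets, is also familiar; see, e.g., the proof of [9, Theorem 2]. Our contribution is the random-edge construction, which supplies both kinds of regularity at once.

Section 2 states the problem. Section 3 treats discrete and then continuous parameter spaces.

## 2. SMML INFERENCE

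We use the notation of [3]. Let $\mathcal X$ be a finite set of possible *observations* and $\Theta$ a set of *models*, with *prior* $h$. The *likelihood* $f(x|\theta)$ is the probability of $x$ under $\theta$. The marginal distribution of the data is
$$r(x)=\sum_{\theta\in\Theta}h(\theta)f(x|\theta),$$
with an integral in place of the sum when $h$ is a density.

A map $m:\mathcal X\to\Theta$ divides $\mathcal X$ into *parts*, the non-empty sets $m^{-1}(\theta)$. It uses the model $\theta$ with probability $q(\theta)=\sum_{x\in m^{-1}(\theta)}r(x)$, and its *expected message length* is
$$L(m)=-\sum_{x\in\mathcal X}r(x)\log_2\bigl(q(m(x))\,f(x|m(x))\bigr), \tag{1}$$
where $-\log_2 0=\infty$.

**SMML**
*Input:* $\mathcal X$, $\Theta$, $h$ and $f$.
*Output:* a map $m:\mathcal X\to\Theta$ minimizing $L(m)$.

For finite $\Theta$, the prior and likelihood are given as tables. The parts of an optimal map form an *SMML partition*. Our reductions inspect only this partition, so they need no arithmetic with real numbers.

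## 3. NP-HARDNESS

We begin with the main result, which is [3, Theorem 1].

**THEOREM 1.** *SMML inference over a finite parameter space is NP-hard, even when the prior is uniform and the likelihood takes only two values.*

*Proof.* We reduce from the following NP-complete problem [10].

**3-COLOURABILITY**
*Input:* a graph $G=(V,E)$.
*Question:* can the vertices be given colours from $\{1,2,3\}$ so that adjacent vertices have different colours?

We may assume that $G$ has two disjoint edges, since adding them on new vertices does not change the answer. Call the members of $V\cup E$ *items* (taken to be distinct from the colours), and for each edge $e=uv$ put $T_e=\{u,v,e\}$. By our assumption, every item lies outside some $T_e$.

Let $\Theta=(V\cup E)\times\{1,2,3\}$, with uniform prior. Under the model $(a,c)$, an edge $e$ is chosen uniformly at random, and we observe
$$(e,c)\ \text{ if } a\in T_e,\qquad\qquad (e,a)\ \text{ if } a\notin T_e .$$
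Let $\mathcal X$ be the set of observations that can arise, and put $n=|\mathcal X|$ and $s=|E|$. Each model $\theta$ is uniform on a set $S_\theta$ of $s$ observations, one for each edge. Thus $f$ takes only the values $0$ and $1/s$, and its table can be written down in polynomial time. Each observation can arise from exactly three models:

| Observation | Models that can produce it |
|---|---|
| $(e,a)$, for an item $a\notin T_e$ | $(a,1),\ (a,2),\ (a,3)$ |
| $(e,c)$, for $e=uv$ and a colour $c$ | $(u,c),\ (v,c),\ (e,c)$ |

Hence $r$ is constant, so $r(x)=1/n$.

Call $D\subseteq\Theta$ an *exact cover* if it contains exactly one of the three models for each observation. For the first row of the table, this says that $D$ gives every item exactly one colour. For the second, it says that each colour occurs exactly once on each $T_e$: the ends of $e$ have different colours and $e$ has the third. So an exact cover exists if and only if $G$ is 3-colourable.

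A map $m$ has finite $L(m)$ just when $m^{-1}(\theta)\subseteq S_\theta$ for all $\theta$, and such maps exist. Their parts have at most $s$ elements, so (1) gives
$$L(m)=\log_2 n+\frac1n\sum_{x\in\mathcal X}\log_2\frac{s}{|m^{-1}(m(x))|}\ \ge\ \log_2 n, \tag{2}$$
with equality if and only if every part has $s$ elements. In that case each part $m^{-1}(\theta)$ is the whole of $S_\theta$, and the range of $m$ is an exact cover. Conversely, given an exact cover, we attain equality by mapping each observation to the member of the cover that can produce it.

Given any SMML partition, therefore, $G$ is 3-colourable if and only if all its parts have $s$ elements. □

Two remarks on the hard instances may be useful, although the theorem needs neither. Firstly, if isolated vertices are deleted from $G$, then $S_{(a,c)}$ contains observations of both kinds and so determines $a$ and $c$. The models are then distinct distributions, so the uniformity of the prior does not come from repeating models.

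Secondly, our non-zero likelihood value $1/s$ depends on the instance, whereas the construction in [3] always gives $1/3$. That value can be recovered from Holyer's theorem that 3-edge-colourability of cubic graphs is NP-complete [11]. Given a cubic graph, take one model for each edge $e=uv$ and colour $c$, uniform on $\{e,(u,c),(v,c)\}$. Each observation again arises from three models, the exact covers are the proper 3-edge-colourings, and (2) applies with $s=3$.

We turn to continuous parameters. A proof for this case is outlined in [3, Corollary 2], from which we borrow the idea of joining pieces by a flat-ended S-shaped curve. We use the curve to mix consecutive models, which keeps the likelihood normalized and allows the prior to be uniform. The lower bound below is the usual one by the entropy of $r$ (see [3] and [12, Equation (4)]), and we include its proof.

**COROLLARY 2.** *SMML inference with parameter space $[0,1]$ is NP-hard, even when the prior density is uniform and the likelihood is infinitely differentiable in the parameter. The likelihood may be specified by a finite table together with the fixed interpolation rule (3).*

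*Proof.* Take the instance built from $G$ in Theorem 1. List its models as $\theta_0,\dots,\theta_{K-1}$ and put $\theta_K=\theta_0$. Let $\sigma(0)=0$, $\sigma(1)=1$ and
$$\sigma(y)=\frac{\exp(-1/y)}{\exp(-1/y)+\exp(-1/(1-y))}\qquad(0<y<1).$$
This function is infinitely differentiable on $[0,1]$, and all its derivatives vanish at both ends. For $j=0,\dots,K-1$ and $0\le y\le1$, define
$$f'\Bigl(x\Bigm|\frac{j+y}{K}\Bigr)=(1-\sigma(y))\,f(x|\theta_j)+\sigma(y)\,f(x|\theta_{j+1}). \tag{3}$$
Then $f'(\cdot|t)$ is a probability distribution on $\mathcal X$ for each $t\in[0,1]$, and is infinitely differentiable in $t$. Under the uniform density, each of the $K$ original models receives total weight $\frac1K\int_0^1(1-\sigma)+\frac1K\int_0^1\sigma=\frac1K$, so we still have $r(x)=1/n$. An optimal map exists, because there are finitely many partitions and the product of the likelihoods over any part attains a maximum on $[0,1]$.

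For any $m:\mathcal X\to[0,1]$, the $n$ numbers $q(m(x))f'(x|m(x))$ sum to at most $1$, since those from the part $m^{-1}(t)$ sum to at most $q(t)$. By the inequality of arithmetic and geometric means, $L(m)\ge\log_2n$, with equality if and only if all these numbers are $1/n$. As $q(t)=|m^{-1}(t)|/n$, equality means that each model used is the uniform distribution on its part.

Suppose that $G$ is 3-colourable. The original models are available at the points $j/K$, so every optimal map attains equality. Consider one of its parts. The model used there mixes the uniform distributions on some $S=S_{\theta_j}$ and $S'=S_{\theta_{j+1}}$, with weights $1-\lambda$ and $\lambda$. If $\lambda\in\{0,1\}$ or $S=S'$, the part is $S$ or $S'$. Otherwise it is $S\cup S'$. This union is disjoint, since a common point would have probability $1/s$ while the points of the non-empty set $S\setminus S'$ have probability $(1-\lambda)/s$. Thus every part is one of the sets $S_\theta$ or a disjoint union of two of them.

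Conversely, any partition of this form yields an exact cover, and hence a 3-colouring of $G$. We can test in polynomial time whether an SMML partition has this form, which completes the reduction. □

## 4. CONCLUSIONS

The NP-hardness of SMML inference with a uniform prior and a two-valued likelihood follows directly from that of graph 3-colourability, with no need to bound or equalize degrees. Like the reduction of Farr and Wallace, ours depends on the freedom to design the likelihood. It does not settle their question about the complexity of the trinomial case.
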